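\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,float,cite,enumerate}
\usepackage{algorithm,algorithmicx}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Relaxed Greedy Kaczmarz with Cross Averaging: Optimal Accuracy for Doubly-Noisy Linear Systems from Two or More Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Zeng and Zhang solve a doubly-noisy system of $m$ equations by averaging $N$ measurements and applying the relaxed greedy randomized Kaczmarz (RGRK) method. Their convergence horizon vanishes only as $N\to\infty$. We give RGRK a memory of residuals and pair the averages of two halves of the measurements. The resulting method, RGRK with cross averaging (RGRK-CA), has the same order of cost per iteration. Outside an exceptional event for the noise, whose probability we bound, every run converges at an accelerated linear rate. The noise only needs mean zero and finite variance, and its covariance may be arbitrary and unknown. For well-conditioned tall systems with uncorrelated rows of noise, the squared error is $O(1/(Nm))$, already for $N=2$. We prove a matching lower bound, and we show that no method using only the averaged system can achieve this accuracy.
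\end{abstract}

\section{Introduction}
We wish to recover the solution $\hat x=A^\dagger b$ of a large consistent linear system
\begin{equation}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m .
\end{equation}
The Kaczmarz method projects onto one equation at a time, and its speed depends on how that equation is chosen. The randomized Kaczmarz (RK) method \cite{SV} samples from a fixed distribution. The relaxed greedy randomized Kaczmarz (RGRK) method \cite{BW1,BW2} samples among the equations whose residual exceeds a threshold, which is controlled by a parameter $\theta\in[0,1]$.

The system is called doubly-noisy if only $\tilde A=A+E$ and $\tilde b=b+\varepsilon$ are observed. For $\tilde A$ of full column rank, Bergou et al.\ \cite{Be1} showed that RK satisfies
\begin{equation}\label{eq:rk}
\Ex\|x_k-\hat x\|^2\le\Big(1-\frac{\sigma_{\min}^2(\tilde A)}{\|\tilde A\|_F^2}\Big)^k\|x_0-\hat x\|^2+\frac{\|E\hat x-\varepsilon\|^2}{\sigma_{\min}^2(\tilde A)} .
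\end{equation}
The last term is the convergence horizon. To reduce it, Zhang, Zeng and Zhang \cite{ZZZ} take $N$ independent unbiased measurements and run RGRK on their average $(\bar A,\bar b)$. They call this RGRK with signal averaging (RGRK-SA). For measured rows of unit length, their main result \cite[Theorem 4.1]{ZZZ} asserts that, for $k\ge1$,
\begin{equation}\label{eq:zzz}
\Ex\|x_{k+1}-\hat x\|^2\le\Big[1-\Big(1+\frac{\theta}{m-1}\Big)\frac{\Ex\tilde\sigma_{\min}^2(\bar A)}{m}\Big]\Ex\|x_k-\hat x\|^2+\frac mN\big(\sigma_E^2\|\hat x\|^2+\sigma_\varepsilon^2\big).
\end{equation}
Here $\sigma_E^2=\Ex\|E\|_F^2$, $\sigma_\varepsilon^2=\Ex\|\varepsilon\|^2$, and $\tilde\sigma_{\min}(\bar A)\le\min\{\sigma_{\min}(\bar A),1\}$ is a minimum over row submatrices. The corresponding horizon has order
\begin{equation}\label{eq:old}
\frac{m^2\,(\sigma_E^2\|\hat x\|^2+\sigma_\varepsilon^2)}{N\,\Ex\tilde\sigma_{\min}^2(\bar A)} .
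\end{equation}
We take \eqref{eq:zzz} as our benchmark, although it cannot hold without some restriction on the noise (Remark \ref{rem:false}).

Two obstacles limit RGRK-SA, and a sharper analysis removes neither. First, greedy projections never settle on an inconsistent system, so the iterates do not benefit from having many equations. Second, the noise in $\bar A$ causes a bias that cannot be determined from $(\bar A,\bar b)$.

We overcome the first obstacle by storing an estimate of the residual and applying the greedy rule to the part of the residual that is not yet explained. We overcome the second by keeping two averages $(A',b')$ and $(A'',b'')$, and testing the residual of each against the rows of the other. We call the result RGRK with cross averaging (RGRK-CA).

Let $0<\sigma\le\sigma_{\min}(A)$. On an event $\Omega$ of probability $1-O(1/N)$, every run of RGRK-CA converges linearly to a point $x_\star$ with
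\begin{equation}\label{eq:new}
\Ex\big[\|x_\star-\hat x\|^2\mathbf 1_\Omega\big]\le\frac{4\,n\,s^2}{N\sigma^2}\Big(1+\frac{4\kappa}{N}\Big).
\end{equation}
Here $\kappa$ is a noise-to-signal ratio and $s^2$ is the largest eigenvalue of the covariance of $E\hat x-\varepsilon$. For uncorrelated rows, $s^2$ is the noise variance of a single equation, whereas \eqref{eq:old} contains the sum over all equations. If the measured rows have unit length and $\|A'-A''\|\le\sigma$, the convergence estimate reads
\begin{equation}\label{eq:rate}
\|x_k-x_\star\|^2\le C_0\Big(1+\frac{\min\{\sigma,1\}}{200\,m}\Big)^{-k},
\end{equation}
with $C_0$ independent of $k$. The singular value enters \eqref{eq:rate} to the first power and \eqref{eq:zzz} to the second.

\subsection{Contributions}
\begin{enumerate}[(i)]
\item With a residual memory, every run of RGRK converges linearly to a least-squares solution, using rows only (Theorem \ref{th:mem}). A single-loop variant is accelerated and also solves paired systems (Theorem \ref{th:acc}).
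\item Our main result, Theorem \ref{th:main}, gives \eqref{eq:new} and \eqref{eq:rate}. For $N\ge\kappa$ it reduces the dimensional factor in \eqref{eq:old} by order $m^2/n$ in general, and by order $m^3/n$ for uncorrelated rows with equal noise levels. It also replaces $\tilde\sigma_{\min}(\bar A)$ by $\sigma_{\min}(A)$.
\item Every method that sees only $(\bar A,\bar b)$ has a worst-case squared error of order at least $N^{-2}$, however large $m$ is (Proposition \ref{pr:avg}). On the same instances RGRK-CA achieves $O(1/(Nm))$. Both terms of \eqref{eq:new} are necessary for any method (Proposition \ref{pr:minimax}).
\end{enumerate}

\subsection{Organization}
Section \ref{sec:rel} reviews earlier work and fixes notation. Section \ref{sec:mem} develops the residual memory and its acceleration for a fixed noisy system. Section \ref{sec:ca} treats repeated measurements, Section \ref{sec:low} proves the lower bounds, and Section \ref{sec:con} concludes.

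\section{The related work}\label{sec:rel}
\subsection{The sampling methods}
The greedy randomized rule and its relaxation are due to Bai and Wu \cite{BW1,BW2}. Su et al.\ \cite{Su} observed that on consistent systems its linear convergence holds for every run. On inconsistent systems, Haddock and Needell \cite{HN} bounded the horizon of the case $\theta=1$ in terms of the largest entry of the noise. Acceleration under greedy selection is delicate: the guarantees in \cite{LFM,Loc} use an additional random coordinate or an additional condition on the iterates.

A general way to accelerate a linearly convergent solver is to place it inside an accelerated proximal point loop \cite{FGKS,LMH}. Our Algorithm \ref{al:acc} is motivated by that idea and by Hessian-driven damping \cite{AABR}. It has no inner loop, and it applies to objectives that are not given as sums of squares.

\subsection{The denoising techniques}
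Extended and augmented Kaczmarz methods \cite{ZF,BW3} reach the least-squares solution by also using columns. SAGA, Point-SAGA and the residual-tracking Kaczmarz method \cite{SAGA,Def,XQH} reach it with rows and a table of residuals. Their guarantees are in expectation and rely on unbiased random sampling, which a greedy rule does not provide. The two updates of our Algorithm \ref{al:mem} are those of Point-SAGA, with a different step size and selection rule. The use of slack variables in row projections goes back to Herman, Lent and Hurwitz \cite{HLH}.

For doubly-noisy systems, the bound \eqref{eq:rk} was refined in \cite{Be2}. Gan and Wu \cite{GW} recently treated extended, block and sketch-and-project methods. All these methods work with one noisy system, so Proposition \ref{pr:avg} applies to them when they are combined with signal averaging.

Using a second measurement as an instrumental variable is classical in statistics \cite{Ful}, and independent copies are also used to debias stochastic gradients \cite{CRHB}. The limit of RGRK-CA is a symmetric estimator of this type, and we claim no novelty for the estimating equation. Our contribution is a greedy row-action iteration that provably solves it at an accelerated rate, together with a finite-sample analysis under second moments only.

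\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $\mathbf e_i$ for the coordinate vectors. For $H\succeq0$ we put $\|x\|_H^2=x^THx$. The smallest nonzero singular value of $M$ is $\sigma_{\min}(M)$, and $\tilde\sigma_{\min}(M)$ is the minimum of this quantity over the nonzero row submatrices of $M$. The $i$-th row of $M$ is $M_i^T$.

\section{The RGRK method with residual memory}\label{sec:mem}
All statements in this section are deterministic. Consider a system $Bx\approx c$ with $0\ne B\in\R^{\ell\times n}$, and fix $\lambda>0$ and $\theta\in[0,1]$. We add a memory $z\in\R^\ell$, so that the equations $Bx-z=c$ are always consistent. Their solution set is
$$\mathcal G=\{(x,Bx-c):x\in\R^n\}.$$
Pairs are measured in the norm $\|(x,z)\|_\lambda^2=\lambda\|x\|^2+\|z\|^2$. Put $d_i=\|B_i\|^2+\lambda$ and $d=\sum_id_i=\|B\|_F^2+\ell\lambda$. The relaxed greedy threshold and candidate set of $\rho\in\R^\ell$ are
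$$\mu(\rho)=\theta\max_i\frac{\rho_i^2}{d_i}+(1-\theta)\frac{\|\rho\|^2}{d},\qquad \mathcal U(\rho)=\Big\{i:\frac{\rho_i^2}{d_i}\ge\mu(\rho)\Big\}.$$
Since $\|\rho\|^2/d$ is a weighted mean of the numbers $\rho_i^2/d_i$, the set $\mathcal U(\rho)$ is nonempty and $\mu(\rho)\ge\|\rho\|^2/d$.

A \emph{greedy step} from $(x,z)$ computes $\rho=Bx-c-z$, selects any $i\in\mathcal U(\rho)$, and returns
\begin{equation}\label{eq:step}
x^+=x-\frac{\rho_i}{d_i}B_i,\qquad z^+=z+\frac{\lambda\rho_i}{d_i}\mathbf e_i .
\end{equation}
One may draw $i$ with probability proportional to $\rho_i^2$, as RGRK does. Our results hold for every choice.

\begin{lemma}\label{le:step}
A greedy step does not change the nearest point of $\mathcal G$. It decreases the squared distance to each point of $\mathcal G$ by at least $\lambda\mu(\rho)$.
\end{lemma}
\begin{proof}
The hyperplane $B_i^Tx-z_i=c_i$ contains $\mathcal G$ and $(x^+,z^+)$. In the weighted inner product its normal is $(B_i/\lambda,-\mathbf e_i)$. The displacement in \eqref{eq:step} is a multiple of this normal and has squared length $\lambda\rho_i^2/d_i\ge\lambda\mu(\rho)$. By Pythagoras' theorem, all squared distances to points of $\mathcal G$ decrease by this same amount.
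\end{proof}

Our algorithms first move $x_k$ to a point $x_{k+1/2}$ with a step size $w_k$, and then take a greedy step. We call $w_k$ \emph{admissible} if
\begin{equation}\label{eq:adm}
w_k\ge1/d\quad\text{and}\quad w_k\|\rho\|^2\le\mu(\rho),\qquad\text{where }\rho=Bx_{k+1/2}-c-z_k .
\end{equation}
The constant choice $w_k=1/d$ is always admissible. When $\theta>0$ and the residual is concentrated on a few rows, larger values can pass this computable test, and the bounds below improve accordingly.

\begin{algorithm}[H]
\caption{The RGRK method with residual memory}\label{al:mem}
\begin{algorithmic}[1]
\State \textbf{Input}: $B=\tilde A$, $c=\tilde b$, $x_0\in\R^n$, $\theta\in[0,1]$, $\lambda>0$
\State set $z_0=0$
\State \textbf{for} $k=0,1,2,\ldots$
\State \qquad set $x_{k+1/2}=x_k-w_kB^Tz_k$ with an admissible $w_k$
\State \qquad obtain $(x_{k+1},z_{k+1})$ by a greedy step from $(x_{k+1/2},z_k)$
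\State \textbf{end for}
\end{algorithmic}
\end{algorithm}

A greedy step changes one entry of $z$, so $B^Tz$ is updated by adding a multiple of one row. With $w_k=1/d$, an iteration therefore costs only $O(n)$ operations more than an RGRK iteration that evaluates its residual.

\begin{theorem}\label{th:mem}
Let $A\hat x=b$, $\tilde A=A+E\neq0$ and $\tilde b=b+\varepsilon$. Let $x_\star=\tilde A^\dagger\tilde b+(I-\tilde A^\dagger\tilde A)x_0$. Then every run of Algorithm \ref{al:mem} satisfies
$$\|x_k-x_\star\|^2\le\Big(\|x_0-x_\star\|^2+\frac{\|E\hat x-\varepsilon\|^2}{\lambda}\Big)\prod_{j=0}^{k-1}\Big(1+w_j\min\{\sigma_{\min}^2(\tilde A),\lambda\}\Big)^{-1}.$$
If $\tilde A$ has full column rank, then $x_\star-\hat x=-\tilde A^\dagger(E\hat x-\varepsilon)$.
\end{theorem}

\begin{proof}
Let $z_\star=Bx_\star-c$. This is the least-squares residual, so $B^Tz_\star=0$ and $\|z_\star\|\le\|B\hat x-c\|=\|E\hat x-\varepsilon\|$. Put $e=x_{k+1/2}-x_\star$ and $\zeta=z_k-z_\star$, and define
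$$\Phi_k=\|x_k-x_\star\|^2+\|z_k-z_\star\|^2/\lambda,\qquad\Phi_{k+1/2}=\|e\|^2+\|\zeta\|^2/\lambda .$$
We have $x_k-x_\star=e+w_kB^T\zeta$ and $\rho=Be-\zeta$. Hence
$$\|x_k-x_\star\|^2\ge\|e\|^2+2w_k\langle Be,\zeta\rangle=\|e\|^2+w_k\big(\|Be\|^2+\|\zeta\|^2-\|\rho\|^2\big).$$
The vector $x_0-x_\star$ and all increments of $x$ lie in the row space of $B$, so $\|Be\|\ge\sigma_{\min}(B)\|e\|$. It follows that
$$\Phi_k\ge\big(\Phi_{k+1/2}-w_k\|\rho\|^2\big)+w_k\min\{\sigma_{\min}^2(B),\lambda\}\,\Phi_{k+1/2}.$$
Lemma \ref{le:step} and \eqref{eq:adm} give $\Phi_{k+1}\le\Phi_{k+1/2}-w_k\|\rho\|^2$. Therefore
$$\Phi_k\ge\big(1+w_k\min\{\sigma_{\min}^2(B),\lambda\}\big)\Phi_{k+1},$$
and the estimate follows by induction. The last assertion follows from $\tilde b=\tilde A\hat x-(E\hat x-\varepsilon)$.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item Take $\lambda=\|\tilde A\|_F^2/m$, which needs no spectral information. If $\tilde A$ has no zero row, each factor in the product is at most $(1+\tilde\sigma_{\min}^2(\tilde A)/(2\|\tilde A\|_F^2))^{-1}$. Up to an absolute constant in the exponent, this is the rate stated in \cite[Theorem 3.1]{ZZZ}.
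\item For unit rows and full column rank, the horizon given by that theorem is at least $m(m-1)\|E\hat x-\varepsilon\|^2/\tilde\sigma_{\min}^2(\tilde A)$. The limiting squared error here is smaller by a factor of at least $m(m-1)$, and it never exceeds the horizon in \eqref{eq:rk}.
\item Nothing is assumed about $E$, so the multiplicative noise of \cite[Section 3.1]{ZZZ} is included.
\end{enumerate}
\end{remark}

\subsection{Acceleration and paired equations}
Let $J$ be a symmetric $\ell\times\ell$ permutation matrix, which pairs each row of $B$ with itself or with one other row. We now solve
\begin{equation}\label{eq:pair}
B^TJ(Bx-c)=0 .
\end{equation}
The choice $J=I$ gives least squares. In Section \ref{sec:ca}, $J$ will be indefinite. We suppose that $\sigma>0$ and $\chi\ge1$ satisfy
\begin{equation}\label{eq:H}
H:=B^TJB\succeq\sigma^2I,\qquad B^TB\preceq\chi H,
\end{equation}
and we set $\beta=(\chi+\lambda/\sigma^2)^{-1/2}\le1$.

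\begin{algorithm}[H]
\caption{The accelerated RGRK method for paired equations}\label{al:acc}
\begin{algorithmic}[1]
\State \textbf{Input}: $B$, $c$, $J$, $x_0\in\R^n$, $\theta\in[0,1]$, $\lambda>0$, $\sigma$, $\chi$
\State set $z_0=Bx_0-c$ and $v_0=0\in\R^n$
\State \textbf{for} $k=0,1,2,\ldots$
\State \qquad with $g_k=B^TJz_k$, an admissible $w_k$, and $h_k=\lambda w_k/(13\chi)$, set
$$v_{k+1}=\frac{v_k-h_kg_k}{1+\beta h_k},\qquad x_{k+1/2}=x_k+\frac{h_k}{\lambda}(v_{k+1}-g_k)$$
\State \qquad obtain $(x_{k+1},z_{k+1})$ by a greedy step from $(x_{k+1/2},z_k)$
\State \textbf{end for}
\end{algorithmic}
\end{algorithm}

The vector $g_0$ takes one pass over the rows. After that, $g_k$ is updated by adding a multiple of the row paired with the selected one. The analysis uses the following quadratic form.

\begin{lemma}\label{le:q}
Let $\beta>0$, $\beta^2\le\tau\le1$ and $q_\tau(p,u)=\tau p^2+(\beta-\tau)pu+u^2$. Then $q_\tau$ is positive definite, and for all $(p,u)\in\R^2$,
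\begin{gather}
(u-\tau p)\,\partial_pq_\tau-(\beta u+\tau p)\,\partial_uq_\tau=-(\beta+\tau)q_\tau,\label{eq:q1}\\
\tau p^2\le\tfrac43q_\tau,\qquad(u-\tau p)^2\le\tfrac83q_\tau,\qquad|\partial_pq_\tau+\partial_uq_\tau|\le2\sqrt{2q_\tau}.\label{eq:q2}
\end{gather}
\end{lemma}
\begin{proof}
Identity \eqref{eq:q1} follows by inserting $\partial_pq_\tau=2\tau p+(\beta-\tau)u$ and $\partial_uq_\tau=(\beta-\tau)p+2u$.

Let $K$ be the symmetric matrix of $q_\tau$. Since $|\beta-\tau|\le\max\{\beta,\tau\}\le\sqrt\tau$, we have $\det K=\tau-(\beta-\tau)^2/4\ge3\tau/4$. Thus $K\succ0$, and completing the square in $u$ gives the first inequality. The other two follow from the Cauchy--Schwarz inequality, because
$$(-\tau,1)K^{-1}(-\tau,1)^T=\frac{\tau(1+\beta)}{\det K}\le\frac83,\qquad q_\tau(1,1)=1+\beta\le2,$$
and $\partial_pq_\tau+\partial_uq_\tau=2(1,1)K(p,u)^T$.
\end{proof}

\begin{theorem}\label{th:acc}
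Assume \eqref{eq:H}, and let $x_\star$ solve \eqref{eq:pair}. Then every run of Algorithm \ref{al:acc} satisfies
\begin{equation}\label{eq:acc}
\|x_k-x_\star\|^2\le\Big(\frac{4}{3\sigma^2}+\frac1\lambda\Big)\|x_0-x_\star\|_H^2\prod_{j=0}^{k-1}\Big(1+\frac{\lambda w_j}{13\chi\sqrt{\chi+\lambda/\sigma^2}}\Big)^{-1}.
\end{equation}
\end{theorem}

\begin{proof}
Subtracting $(x_\star,Bx_\star-c)$ from all pairs and replacing $c$ by $0$ changes neither the residuals nor $g_k$. So we may assume that $c=0$ and $x_\star=0$.

Let $Q=\lambda I+B^TB$. The point of $\mathcal G$ nearest to $(x_k,z_k)$ is $(y_k,By_k)$, at squared distance $P_k$, where
$$y_k=Q^{-1}(\lambda x_k+B^Tz_k),\qquad P_k=\lambda\|x_k-y_k\|^2+\|z_k-By_k\|^2 .$$
We estimate the motion across $\mathcal G$ and the motion along $\mathcal G$ separately. Fix $k$, and write $h=h_k$, $\rho=Bx_{k+1/2}-z_k$ and $R=\sqrt\chi\,\|\rho\|$.

\emph{Step 1: the distance to $\mathcal G$.} By Lemma \ref{le:step}, the point of $\mathcal G$ nearest to $(x_{k+1/2},z_k)$ is $(y_{k+1},By_{k+1})$. Hence
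\begin{equation}\label{eq:y}
Q(y_{k+1}-y_k)=\lambda(x_{k+1/2}-x_k)=h(v_{k+1}-g_k).
\end{equation}
Put $a=x_{k+1/2}-y_{k+1}$, $\xi=z_k-By_{k+1}$ and $P_{k+1/2}=\lambda\|a\|^2+\|\xi\|^2$. Orthogonality to $\mathcal G$ means that $\lambda a+B^T\xi=0$. Since $\rho=Ba-\xi$, we get $B^T\rho=Qa$ and $P_{k+1/2}=-\langle\xi,\rho\rangle$. The second identity implies
\begin{equation}\label{eq:xi}
\|\xi\|\le\|\rho\|,\qquad P_{k+1}\le P_{k+1/2}\le\|\rho\|^2\le R^2 .
\end{equation}
The squared distance to $\mathcal G$ is convex. Together with \eqref{eq:y}, this gives
$$P_{k+1/2}-P_k\le2\lambda\langle a,x_{k+1/2}-x_k\rangle=2\langle\rho,B(y_{k+1}-y_k)\rangle .$$
By Lemma \ref{le:step} and \eqref{eq:adm}, the greedy step lowers the squared distance by at least $\lambda w_k\|\rho\|^2=13hR^2$. Using $B^TB\preceq\chi H$, we obtain
\begin{equation}\label{eq:P}
P_{k+1}-P_k\le2R\,\|y_{k+1}-y_k\|_H-13hR^2 .
\end{equation}

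\emph{Step 2: the motion along $\mathcal G$.} From $J\preceq I$ and \eqref{eq:H} we have $\beta^2Q\preceq H\preceq Q$. Choose $W$ such that $W^TQW=I$ and $W^THW=\Lambda=\operatorname{diag}(\tau_1,\ldots,\tau_n)$. Then $\beta^2\le\tau_j\le1$. Define
$$p_k=W^{-1}y_k,\qquad u_k=W^Tv_k,\qquad\eta=\Lambda^{-1/2}W^TB^TJ\xi .$$
By \eqref{eq:H}, $\|BW\Lambda^{-1/2}\|\le\sqrt\chi$, so \eqref{eq:xi} gives $\|\eta\|\le R$. Since $g_k=Hy_{k+1}+B^TJ\xi$, equation \eqref{eq:y} and the update of $v$ become
\begin{equation}\label{eq:pu}
\frac{p_{k+1}-p_k}{h}=u_{k+1}-\Lambda p_{k+1}-\Lambda^{1/2}\eta,\qquad
\frac{u_{k+1}-u_k}{h}=-\beta u_{k+1}-\Lambda p_{k+1}-\Lambda^{1/2}\eta .
\end{equation}
Set
$$V_k=\sum_{j=1}^nq_{\tau_j}(p_{k,j},u_{k,j}),\qquad T=\Big(\sum_{j=1}^n\tau_j\,q_{\tau_j}(p_{k+1,j},u_{k+1,j})\Big)^{1/2}.$$
By convexity, $V_{k+1}-V_k$ is at most the inner product of the gradient at $(p_{k+1},u_{k+1})$ with the increment. Inserting \eqref{eq:pu} and using \eqref{eq:q1} and the last inequality in \eqref{eq:q2}, we find
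\begin{equation}\label{eq:V}
V_{k+1}-V_k\le h\big(-\beta V_{k+1}-T^2+2\sqrt2\,TR\big).
\end{equation}
The second inequality in \eqref{eq:q2} and $\|\Lambda\|\le1$ give
\begin{equation}\label{eq:dy}
\|y_{k+1}-y_k\|_H=\|\Lambda^{1/2}(p_{k+1}-p_k)\|\le h\big(\sqrt{8/3}\,T+R\big).
\end{equation}

\emph{Step 3: the sum.} Let $\mathcal E_k=V_k+P_k$. We combine \eqref{eq:P}, \eqref{eq:V} and \eqref{eq:dy}. Since $(\sqrt2+\sqrt{8/3})^2<10$,
$$\frac{\mathcal E_{k+1}-\mathcal E_k}{h}\le-\beta V_{k+1}-T^2+2\big(\sqrt2+\sqrt{8/3}\big)TR-11R^2\le-\beta V_{k+1}-R^2 .$$
By \eqref{eq:xi} and $\beta\le1$, the right side is at most $-\beta\mathcal E_{k+1}$. Thus $\mathcal E_{k+1}\le\mathcal E_k/(1+\beta h_k)$.

Initially $P_0=0$, $y_0=x_0$ and $u_0=0$, so $\mathcal E_0=\|x_0\|_H^2$. Finally, $\sigma^2\|y_k\|^2\le\|y_k\|_H^2\le\frac43V_k$ by \eqref{eq:q2}, and $\lambda\|x_k-y_k\|^2\le P_k$. The triangle and Cauchy--Schwarz inequalities give $\|x_k\|^2\le(\frac4{3\sigma^2}+\frac1\lambda)\mathcal E_k$, which proves \eqref{eq:acc}.
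\end{proof}

\begin{remark}
Let $B=\tilde A$ have unit rows and full column rank, and take $J=I$, $\chi=\lambda=1$ and $\sigma=\sigma_{\min}(\tilde A)$. The bound is then halved every $O(m+m/\sigma)$ iterations. Point-SAGA \cite{Def} attains this order in expectation, without evaluating the full residual. Theorem \ref{th:acc} attains it along every greedy run, and it also covers indefinite $J$.
\end{remark}

\section{The RGRK method with cross averaging}\label{sec:ca}
We now turn to the model of \cite{ZZZ}, in which we observe $A^j=A+E^j$ and $b^j=b+\varepsilon^j$ for $j=1,\ldots,N$. We take $N\ge2$ to be even, discarding one measurement if necessary.

\begin{assumption}\label{as}
\begin{enumerate}[(i)]
\item The matrix $A$ has full column rank, $b=A\hat x$, and a number $\sigma$ with $0<\sigma\le\sigma_{\min}(A)$ is given.
\item The pairs $(E^j,\varepsilon^j)$ are independent copies of a pair $(E,\varepsilon)$ with mean zero and finite second moments.
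\end{enumerate}
\end{assumption}

The rows need not be normalized, and the entries of $(E,\varepsilon)$ may be dependent in any way. The rank condition is needed for convergence to $\hat x$ from an arbitrary $x_0$, even without noise. The number $\sigma$ is an input that RGRK-SA does not require. It affects the speed of our method but not its limit.

With $r=E\hat x-\varepsilon$, define
$$s^2=\max_{\|a\|=1}\Ex(a^Tr)^2,\qquad\nu^2=\max_{\|a\|=\|y\|=1}\Ex(a^TEy)^2,\qquad\kappa=\max_{y\ne0}\frac{\Ex\|Ey\|^2}{\|Ay\|^2}.$$
The algorithm does not use these quantities. In terms of the noise levels in \eqref{eq:zzz},
\begin{equation}\label{eq:cmp}
s^2\le\Ex\|r\|^2\le2\big(\sigma_E^2\|\hat x\|^2+\sigma_\varepsilon^2\big),\qquad\nu^2\le\sigma_E^2,\qquad\kappa\le\sigma_E^2/\sigma^2 .
\end{equation}
If distinct rows of $[E,\varepsilon]$ are uncorrelated, the first two bounds improve to
\begin{equation}\label{eq:unc}
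s^2=\max_i\Ex r_i^2,\qquad\nu^2\le\max_i\Ex\|E_i\|^2 .
\end{equation}

\begin{algorithm}[H]
\caption{The RGRK-CA method for doubly-noisy linear systems}\label{al:ca}
\begin{algorithmic}[1]
\State \textbf{Input}: $(A^j,b^j)_{j=1}^N$, $x_0\in\R^n$, $\theta\in[0,1]$, $\lambda>0$, $\sigma$
\State let $(A',b')$ and $(A'',b'')$ be the averages of the first and the last $N/2$ measurements
\State form
$$B=\begin{pmatrix}A'\\A''\end{pmatrix},\qquad c=\begin{pmatrix}b'\\b''\end{pmatrix},\qquad J=\begin{pmatrix}0&I_m\\I_m&0\end{pmatrix}$$
\State choose $\chi\ge1+\|A'-A''\|^2/\sigma^2$, for example $\chi=1+\|A'-A''\|_F^2/\sigma^2$
\State run Algorithm \ref{al:acc}
\end{algorithmic}
\end{algorithm}

In this case equation \eqref{eq:pair} reads
\begin{equation}\label{eq:cross}
(A')^T(A''x-b'')+(A'')^T(A'x-b')=0 .
\end{equation}
The two halves are independent, so the left side has mean $2A^T(Ax-b)$ whatever the law of the noise.

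\begin{theorem}\label{th:main}
Let Assumption \ref{as} hold, and let $0<\delta\le1/2$. There is an event $\Omega$, depending only on the measurement noise, with
\begin{equation}\label{eq:prob}
\Pr(\Omega^c)\le\frac{4n\nu^2\|A^\dagger\|_F^2}{\delta^2N}\Big(1+\frac\kappa N\Big),
\end{equation}
such that the following statements hold.
\begin{enumerate}[(i)]
\item On $\Omega$, equation \eqref{eq:cross} has a unique solution $x_\star$. For every $\theta\in[0,1]$ and every $x_0$, every run of Algorithm \ref{al:ca} satisfies \eqref{eq:acc} with $w_j\ge1/(\|B\|_F^2+2m\lambda)$.
\item The limit satisfies
\begin{equation}\label{eq:mse}
\Ex\big[\|x_\star-\hat x\|^2\mathbf 1_\Omega\big]\le\frac{s^2}{N}\Big(1+\frac{4\kappa}N\Big)\Big(\|A^\dagger\|_F+2\delta\sqrt n\,\|A^\dagger\|\Big)^2 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Write $E'=A'-A$ and $r'=A'\hat x-b'$, and define $E''$ and $r''$ in the same way. The pairs $(E',r')$ and $(E'',r'')$ are independent, identically distributed and centered. Their second moments are $2/N$ times those of $(E,r)$.

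Let $S=A^TA$, $U=AS^{-1/2}$, $F'=E'S^{-1/2}$ and $F''=E''S^{-1/2}$. Since $U^TU=I$,
$$H=2S^{1/2}(I+\Delta)S^{1/2},\qquad\Delta=\tfrac12(Z+Z^T),\qquad Z=U^TF''+(F')^TU+(F')^TF''.$$
We take $\Omega=\{\|\Delta\|\le\delta\}$.

We first prove \eqref{eq:prob}. For a fixed $G\in\R^{m\times n}$, the definition of $\nu$ gives
$$\Ex\|G^TF''\|_F^2=\sum_{i,j}\Ex\big((G\mathbf e_i)^TE''S^{-1/2}\mathbf e_j\big)^2\le\frac{2\nu^2}N\|G\|_F^2\|A^\dagger\|_F^2,$$
and the same holds for $F'$. Moreover $\|U\|_F^2=n$, and $\Ex\|F'\|_F^2\le2\kappa n/N$ by the definition of $\kappa$. The first two terms of $Z$ are centered and depend on different halves of the data. The third has conditional mean zero given either half. The three terms are therefore orthogonal in $L^2$. Taking $G=U$ and then, conditionally, $G=F'$, we get
$$\Ex\|\Delta\|^2\le\Ex\|Z\|_F^2\le\frac{2\nu^2}N\|A^\dagger\|_F^2\Big(2n+\frac{2\kappa n}N\Big).$$
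Markov's inequality yields \eqref{eq:prob}.

For (i), note that $H\succeq S\succeq\sigma^2I$ on $\Omega$. Consequently
$$B^TB=H+(A'-A'')^T(A'-A'')\preceq\Big(1+\frac{\|A'-A''\|^2}{\sigma^2}\Big)H\preceq\chi H .$$
Thus \eqref{eq:H} holds, and Theorem \ref{th:acc} applies. That theorem is deterministic, so the dependence of the iterates on the noise causes no difficulty.

For (ii), equation \eqref{eq:cross} gives $H(\hat x-x_\star)=2f$, where
$$f=\tfrac12A^T(r'+r'')+\tfrac12\big((E')^Tr''+(E'')^Tr'\big).$$
The second summand has conditional mean zero given either half, so it is uncorrelated with the first. Its two products have the same law. Hence, for every $y\in\R^n$,
$$\Ex(y^Tf)^2\le\frac{s^2}N\|Ay\|^2+\Ex\big((E'y)^Tr''\big)^2\le\frac{s^2}N\|Ay\|^2+\frac{2s^2}N\Ex\|E'y\|^2\le\omega^2\,y^TSy,$$
where $\omega^2=\frac{s^2}N(1+\frac{4\kappa}N)$. So $\phi=S^{-1/2}f$ satisfies $\Ex\phi\phi^T\preceq\omega^2I$, which implies
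$$\Ex\|S^{-1/2}\phi\|^2\le\omega^2\|A^\dagger\|_F^2,\qquad\Ex\|\phi\|^2\le n\omega^2 .$$
On $\Omega$ we have
$$\hat x-x_\star=S^{-1/2}\phi-S^{-1/2}(I+\Delta)^{-1}\Delta\phi,\qquad\|(I+\Delta)^{-1}\Delta\|\le2\delta .$$
Therefore $\|x_\star-\hat x\|\mathbf 1_\Omega\le\|S^{-1/2}\phi\|+2\delta\|A^\dagger\|\|\phi\|$, and Minkowski's inequality gives \eqref{eq:mse}.
\end{proof}

If a bound on the solution is known, clipping the output removes the restriction to $\Omega$.

\begin{corollary}\label{co}
Let Assumption \ref{as} hold with $\|\hat x\|\le L$, and let $\Pi$ be the projection onto the ball $\{\|x\|\le L\}$. Then Algorithm \ref{al:ca} satisfies
$$\limsup_{k\to\infty}\Ex\|\Pi x_k-\hat x\|^2\le\frac{4n\,(s^2+16n\nu^2L^2)}{N\sigma^2}\Big(1+\frac{4\kappa}N\Big).$$
\end{corollary}
\begin{proof}
Take $\delta=1/2$. On $\Omega$ we have $\Pi x_k\to\Pi x_\star$ and $\|\Pi x_\star-\hat x\|\le\|x_\star-\hat x\|$. Everywhere, $\|\Pi x_k-\hat x\|^2\le4L^2$. Now apply bounded convergence, \eqref{eq:prob} and \eqref{eq:mse}, using $\|A^\dagger\|_F\le\sqrt n\|A^\dagger\|\le\sqrt n/\sigma$.
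\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item The choice $\delta=1/2$ gives \eqref{eq:new}. The gains over \eqref{eq:old} stated in the introduction follow from \eqref{eq:cmp} and \eqref{eq:unc}. With $\delta=N^{-1/4}$ and $N\to\infty$, we have $\Pr(\Omega)\to1$, and the bound becomes $(1+o(1))s^2\|A^\dagger\|_F^2/N$. The leading term is the error of least squares when $A$ is known exactly and each $b^j$ carries white noise of variance $s^2$.
\item Suppose that the measured rows have unit length and $\|A'-A''\|\le\sigma$. The latter fails with probability at most $4\sigma_E^2/(N\sigma^2)$. We may take $\lambda=1$ and $\chi=2$. Then $w_j\ge1/(4m)$ and $\beta\ge\min\{\sigma,1\}/\sqrt3$, which gives \eqref{eq:rate}. For larger noise, \eqref{eq:acc} remains valid with a larger $\chi$.
\item Fix $n$ and $L$, and let $m$ grow. Suppose that $\sigma^2/m$ is bounded below and that the rows of noise are uncorrelated with bounded second moments. Then $s$, $\nu$ and $\kappa$ stay bounded, and Corollary \ref{co} gives a mean squared error of $O(1/(Nm))$. In particular, the error tends to zero with $N=2$.
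\item The guaranteed rate is at most of order $1/m$ per iteration. On tall, well-conditioned systems, RK and RGRK-SA can approach their own horizons faster. Since $x_0$ may depend on the data, either can be used to produce the starting point.
\end{enumerate}
\end{remark}

\begin{remark}\label{rem:false}
A restriction such as the event $\Omega$ or the clipping is also needed in \eqref{eq:zzz}. Take $m=n=2$ and $N=1$. Let the measured rows be $(1,0)$ and $(\cos\varphi,\sin\varphi)$, where $\varphi$ has density $(1+\sin\varphi)/(2\pi)$ on $[0,2\pi]$. These are unbiased unit-length measurements of the rows of $A=\operatorname{diag}(1,1/2)$. Let $b=0$, and let $\varepsilon=(0,\pm1)^T$ have an independent uniform sign. Then \cite[Assumption 4.1]{ZZZ} holds.

The noisy system is almost surely nonsingular, so RGRK converges to its solution $(0,\pm1/\sin\varphi)^T$. Since $\Ex\sin^{-2}\varphi=\infty$, Fatou's lemma gives $\Ex\|x_k-\hat x\|^2\to\infty$. The recursion \eqref{eq:zzz} would keep this sequence bounded. The discrepancy arises because the proof of \eqref{eq:zzz} treats $x_k$ as independent of the noise.
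\end{remark}

\section{Lower bounds}\label{sec:low}
In this section an estimator $\check x$ is any measurable, possibly randomized, function of the indicated data. We use the following fact \cite[Corollary 5.35]{Ver}: an $m\times n$ matrix $G$ with independent standard normal entries, $m\ge n$, satisfies $\sigma_{\min}(G)\ge\sqrt m-\sqrt n-t$ with probability at least $1-2e^{-t^2/2}$. Taking $t=3\sqrt m/8$ gives
\begin{equation}\label{eq:G}
\Pr\big(\sigma_{\min}(G)<\sqrt m/2\big)\le2e^{-9/2}<0.023\qquad\text{for }m\ge64n .
\end{equation}

\subsection{The limit of signal averaging}
Each step of RGRK-SA has squared length at least $\|\bar Ax_k-\bar b\|^2/\|\bar A\|_F^2$. Hence, for all $k$ and $\theta$,
$$\max\big\{\|x_k-\hat x\|^2,\|x_{k+1}-\hat x\|^2\big\}\ge\frac{\min_x\|\bar Ax-\bar b\|^2}{4\|\bar A\|_F^2}.$$
For $E=0$, unit rows and white noise of variance $s^2$, the right side has mean $(1-n/m)s^2/(4N)$. So RGRK-SA itself cannot have error $O(1/(Nm))$. The next result shows that replacing RGRK by a better solver for the averaged system is not enough either. It rests on the non-identifiability of Gaussian errors-in-variables models; see Reiers{\o}l \cite{Rei}.

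\begin{proposition}\label{pr:avg}
Let $n=1$, $m\ge64$ and $N\ge1$. For every estimator $\check x$ based on $(\bar A,\bar b)$, there is an instance with $\|A\|^2\ge m/4$, $|\hat x|\le1$, and independent centered Gaussian noise entries of variance at most one, such that
$$\Pr\Big(|\check x-\hat x|\ge\frac1{2(N+1)}\Big)\ge\frac13 .$$
\end{proposition}
\begin{proof}
Draw all entries of $A$ and of the noise independently, according to one of two models:
\begin{align*}
&A_i\sim\mathcal N(0,1),&&\hat x=1,&&E_i\sim\mathcal N(0,1),&&\varepsilon_i=0;\\
&A_i\sim\mathcal N\big(0,\tfrac{N+1}N\big),&&\hat x=\tfrac N{N+1},&&E_i=0,&&\varepsilon_i\sim\mathcal N\big(0,\tfrac N{N+1}\big).
\end{align*}
In both models the pairs $(\bar A_i,\bar b_i)$ are independent centered Gaussian vectors, with variances $1+1/N$ and $1$ and with covariance $1$. So $\check x$ has the same law in both. The two solutions differ by $1/(N+1)$, and hence in one model the stated error occurs with probability at least $1/2$. By \eqref{eq:G}, it occurs together with $\|A\|^2\ge m/4$ with probability greater than $1/3$. Conditioning on $A$ gives the required instance.
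\end{proof}

On all instances in this class, Corollary \ref{co} with $\sigma^2=m/4$ and $L=1$ gives a mean squared error of $O(1/(Nm))$ for every even $N$. For fixed $N$, the gain over every method based on signal averaging is therefore of order at least $m$.

\subsection{The optimality of cross averaging}
We now allow the estimator to use all the measurements and to know the law of the noise. The proof follows Assouad's method \cite[Chapter 2]{Tsy}.

\begin{proposition}\label{pr:minimax}
Let $m\ge64n$, $N\ge1$ and $\sigma,\nu>0$. Let the entries of $[E,\varepsilon]$ be independent $\mathcal N(0,\nu^2)$ variables, and put
$$\psi=\frac{n\nu^2}{N\sigma^2}\Big(1+\frac{m\nu^2}{N\sigma^2}\Big).$$
For every estimator $\check x$ based on $(A^j,b^j)_{j=1}^N$, there is a consistent system with $A^TA\succeq\sigma^2I$ and $\|\hat x\|\le1$ such that
$$\Pr\big(\|\check x-\hat x\|^2\ge2^{-11}\min\{1,\psi\}\big)\ge\tfrac19 .$$
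\end{proposition}
\begin{proof}
Set
$$\alpha=\frac{8\sigma^2}m,\qquad\gamma=\frac{\nu^2}N,\qquad t^2=\min\Big\{\frac1n,\frac{\gamma(\alpha+\gamma)}{4m\alpha^2}\Big\},$$
so that $\min\{1,\psi\}/256\le nt^2\le1$. Draw $\hat x$ uniformly from $\{-t,t\}^n$, and let $q\in\R^{n+1}$ be the unit vector $(\hat x,-1)/\sqrt{1+nt^2}$. Given $\hat x$, draw the rows of $[A,b]$ independently from $\mathcal N(0,\alpha(I-qq^T))$. Then $A\hat x=b$ almost surely. The covariance of each row of $A$ is at least $\frac\alpha2I$. By \eqref{eq:G}, the condition $A^TA\succeq\sigma^2I$ therefore fails with probability less than $0.023$.

The deviations of the measurements from their average are independent of $(\hat x,\bar A,\bar b)$, so they carry no information. Given $\hat x$, the rows of $[\bar A,\bar b]$ are independent with law $\mathcal N(0,\Sigma_q)$, where
$$\Sigma_q=(\alpha+\gamma)I-\alpha qq^T,\qquad\Sigma_q^{-1}=\frac1{\alpha+\gamma}\Big(I+\frac\alpha\gamma qq^T\Big).$$
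Let $q$ and $q'$ correspond to solutions that differ in one sign. Then $1-\langle q,q'\rangle^2\le\|q-q'\|^2\le4t^2$. The two covariance matrices have the same determinant, so the Kullback--Leibler divergence between the two laws of the data is
$$\frac m2\operatorname{tr}\big((\Sigma_{q'}^{-1}-\Sigma_q^{-1})\Sigma_q\big)=\frac{m\alpha^2(1-\langle q,q'\rangle^2)}{2\gamma(\alpha+\gamma)}\le\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Hence each coordinate of $\check x$ has the wrong sign with probability at least $1/4$, where zero counts as positive.

The fraction $Y\in[0,1]$ of wrong signs thus has mean at least $1/4$, which forces $\Pr(Y\ge1/8)\ge1/7$. Also $\|\check x-\hat x\|^2\ge nt^2Y$. So the stated error occurs together with $A^TA\succeq\sigma^2I$ with probability at least $1/7-0.023>1/9$. Conditioning on $(A,\hat x)$ gives the required system.
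\end{proof}

\begin{remark}
In this model $s^2\le2\nu^2$ and $\kappa\le m\nu^2/\sigma^2$. Theorem \ref{th:main} with $\delta=1/2$ gives $\Ex[\|x_\star-\hat x\|^2\mathbf 1_\Omega]\le32\psi$ and $\Pr(\Omega^c)\le16n\psi$. If $n\psi\le1/320$, Markov's inequality shows that RGRK-CA converges to a point with squared error at most $640\psi$, with probability at least $9/10$. In this range its accuracy is optimal up to an absolute constant, for every even $N$. We do not claim optimality outside this range, and the unconditional bound of Corollary \ref{co} may lose a factor of $n$.
\end{remark}

\section{Conclusions}\label{sec:con}
A residual memory makes the relaxed greedy rule converge on inconsistent systems, and it is compatible with acceleration along every run. Pairing two independent averages then removes the bias caused by noise in the matrix, with no knowledge of the noise covariance. The resulting error bound is of optimal order in the range described above, and no method based on signal averaging alone can attain it. Our results are theoretical, and the constants have not been optimized or tested numerically. It remains open to choose $\sigma$ adaptively and to extend Theorem \ref{th:main} to rank-deficient matrices.

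\footnotesize
\begin{thebibliography}{99}
\bibitem{AABR} F. Alvarez, H. Attouch, J. Bolte and P. Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. \emph{J. Math. Pures Appl.} 81, 2002.
\bibitem{BW1} Z.-Z. Bai and W.-T. Wu. On greedy randomized Kaczmarz method for solving large sparse linear systems. \emph{SIAM J. Sci. Comput.} 40, 2018.
\bibitem{BW2} Z.-Z. Bai and W.-T. Wu. On relaxed greedy randomized Kaczmarz methods for solving large sparse linear systems. \emph{Appl. Math. Lett.} 83, 2018.
\bibitem{BW3} Z.-Z. Bai and W.-T. Wu. On greedy randomized augmented Kaczmarz method for solving large sparse inconsistent linear systems. \emph{SIAM J. Sci. Comput.} 43, 2021.
\bibitem{Be1} E. H. Bergou, S. Boucherouite, A. Dutta, X. Li and A. Ma. A note on the randomized Kaczmarz algorithm for solving doubly noisy linear systems. \emph{SIAM J. Matrix Anal. Appl.} 45, 2024.
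\bibitem{Be2} E. H. Bergou, S. Boucherouite, A. Dutta, X. Li and A. Ma. Where have all the Kaczmarz iterates gone? arXiv:2510.08563, 2025.
\bibitem{CRHB} X. Chen, A. Roy, Y. Hu and K. Balasubramanian. Stochastic optimization algorithms for instrumental variable regression with streaming data. arXiv:2405.19463, 2024.
\bibitem{Def} A. Defazio. A simple practical accelerated method for finite sums. \emph{NeurIPS}, 2016.
\bibitem{SAGA} A. Defazio, F. Bach and S. Lacoste-Julien. SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives. \emph{NeurIPS}, 2014.
\bibitem{FGKS} R. Frostig, R. Ge, S. Kakade and A. Sidford. Un-regularizing: approximate proximal point and faster stochastic algorithms for empirical risk minimization. \emph{ICML}, 2015.
\bibitem{Ful} W. A. Fuller. \emph{Measurement Error Models}. Wiley, 1987.
\bibitem{GW} Y. Gan and G. Wu. On convergence behavior of randomized Kaczmarz-type methods for solving doubly noisy linear systems. arXiv:2608.22259, 2026.
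\bibitem{HN} J. Haddock and D. Needell. On Motzkin's method for inconsistent linear systems. \emph{BIT} 59, 2019.
\bibitem{HLH} G. T. Herman, A. Lent and H. Hurwitz. A storage-efficient algorithm for finding the regularized solution of a large, inconsistent system of equations. \emph{J. Inst. Math. Appl.} 25, 1980.
\bibitem{LMH} H. Lin, J. Mairal and Z. Harchaoui. A universal catalyst for first-order optimization. \emph{NeurIPS}, 2015.
\bibitem{Loc} F. Locatello, A. Raj, S. P. Karimireddy, G. R\"atsch, B. Sch\"olkopf, S. U. Stich and M. Jaggi. On matching pursuit and coordinate descent. arXiv:1803.09539, 2018.
\bibitem{LFM} H. Lu, R. M. Freund and V. Mirrokni. Accelerating greedy coordinate descent methods. arXiv:1806.02476, 2018.
\bibitem{Rei} O. Reiers{\o}l. Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18, 1950.
\bibitem{SV} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.} 15, 2009.
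\bibitem{Su} Y. Su, D. Han, Y. Zeng and J. Xie. On the convergence analysis of the greedy randomized Kaczmarz method. arXiv preprint, 2023.
\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Ver} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge University Press, 2012.
\bibitem{XQH} J. Xie, H.-D. Qi and D. Han. Efficient variance reduction for randomized Kaczmarz methods via residual-tracking control variates. arXiv:2610.39537, 2026.
\bibitem{ZZZ} L. Zhang, J. Zeng and H. Zhang. Relaxed greedy randomized Kaczmarz with signal averaging for solving doubly-noisy linear systems. arXiv:2603.29372, 2026.
\bibitem{ZF} A. Zouzias and N. M. Freris. Randomized extended Kaczmarz for solving least squares. \emph{SIAM J. Matrix Anal. Appl.} 34, 2013.
\end{thebibliography}
\end{document}
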